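# When to Actuate a Cached Packet: Competitive Ratios for Age of Actuated Information and Age of Actuation in an Energy Harvesting Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when an energy harvesting actuator should spend energy on a data packet that has aged in its cache. Time is slotted, the cache holds one data packet, the battery holds $K$ energy packets, and both arrival sequences are arbitrary. We compare deterministic online policies, which know neither the future arrivals nor the horizon, with the best offline schedule. For $K=1$, acting as soon as possible has the optimal competitive ratio $2$ for the *age of actuation (AoA)*, but ratio exactly $3$ for the *age of actuated information (AoAI)*. We propose a freshness test that actuates a packet only if its waiting time is at most a fraction $1-1/\sqrt2$ of the AoAI. Its AoAI ratio is $(3+\sqrt2)/2\approx2.207$, and no deterministic policy does better. Its AoA ratio is $3$, which no AoAI-optimal deterministic policy improves. For every $K$, we obtain the exact ratios of both policies and show that no deterministic policy is optimal for both metrics. With a threshold depending on $K$, the test is AoAI-optimal for $K\le2$ and within $2/(K+1)^4$ of the optimal deterministic ratio for $K\ge3$.

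## I. Introduction

In goal-oriented communication, a status update matters through the action that it enables. Age of information (AoI) [1] follows an update only as far as its reception. Nikkhah, Ephremides, and Pappas introduced two metrics that go further. The AoA [2] is the time since the last action, and the AoAI [3] is the time since the generation of the packet behind that action.

The two metrics differ when packets can wait. In [3], an energy harvesting (EH) actuator with a one-packet cache and a unit battery acts as soon as it has both data and energy. Under Bernoulli arrivals, the authors derive both averages and observe that more arrivals can raise the AoA, while the AoAI decreases. Further queueing configurations appear in [4], and a related Poisson model is analyzed in [5]. In these models the node never declines to act.

Work on controlling age falls into two categories. The first assumes an arrival law. It shows that waiting can help [6] and that threshold policies are optimal for finite batteries [7], [8]. It also includes the discarding of a packet that aged while waiting for energy [9], and AoA-optimal scheduling without a cache [10]. The second category, to which this paper belongs, uses competitive analysis [11]. It covers download costs [12], adversarial channels [13], energy minimization under an age constraint [14], and the allocation of harvested energy to maximize time-varying values of freshness [15]. To our knowledge, no competitive ratio is known for the actuator of [3], where data and energy both arrive exogenously and either may wait for the other.

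This paper asks whether that actuator should use every cached packet that it can, and whether the two metrics agree on the answer. An action on an old packet fully resets the AoA. However, it reduces the AoAI only in part, and it consumes energy that a fresh packet may need one slot later.

For the unit battery of [3], we find the optimal deterministic competitive ratio for each metric, and show that no single deterministic policy attains both. For the AoAI, always using the cache gives ratio $3$, never using it gives at least $3$, and a test on the ratio of AoI to AoAI gives the optimum $(3+\sqrt2)/2$. The analysis extends to any battery size $K$, with a gap of at most $2/(K+1)^4$ in the optimal AoAI ratio when $K\ge3$. The AoAI upper bounds use the potential method of [11].

## II. System Model

We use the slotted model of [3] with three changes: the arrivals are arbitrary, the battery has integer capacity $K\ge1$, and the actuator may decline to act. Throughout, $n=K+1$.

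In slot $t\ge1$, $\Lambda_1(t)\in\{0,1\}$ indicates the reception of a fresh data packet, and $\Lambda_2(t)\in\{0,1\}$ indicates the arrival of an energy packet. A new data packet replaces the cached one, and an actuated packet leaves the cache. An actuation, denoted by $X(t)=1$, requires a cached or newly received packet and $B(t-1)+\Lambda_2(t)\ge1$. The battery level evolves as

$$B(t)=\min\{K,\;B(t-1)+\Lambda_2(t)-X(t)\}.$$

Consequently, for $s<t$,

$$\sum_{j=s+1}^{t}X(j)\le B(s)-B(t)+\sum_{j=s+1}^{t}\Lambda_2(j).\tag{1}$$

By convention, a packet is received and actuated in slot $0$, after which the cache and the battery are empty.

Let $u(t)$ and $a(t)$ be the last reception slot and the last actuation slot up to $t$. Measured at the end of slot $t$, the AoI, AoA, and AoAI are

$$I(t)=t-u(t)+1,\qquad A(t)=t-a(t)+1,\qquad AI(t)=t-u(a(t))+1.$$

For $M\in\{A,AI\}$, the cost over a horizon $T$ is $J_M=\sum_{t=0}^{T-1}M(t)$.

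A *policy* is always deterministic and online: it chooses $X(t)$ from the arrivals up to slot $t$, without knowing $T$. It is $\rho$-competitive for $M$ if there is a constant $\beta$ such that

$$J_M\le\rho\,J_M^{\mathrm{opt}}+\beta$$

for all arrival sequences and horizons. Here $J_M^{\mathrm{opt}}$ is the least cost of a feasible schedule chosen with full knowledge of the input. The *competitive ratio* $R_M(\pi)$ of a policy $\pi$ is the infimum of such $\rho$.

The *greedy policy* $\pi_{\mathrm g}$ actuates whenever it can, as in [3]. A policy is *arrival-driven* if it actuates only in slots in which data or energy arrives.

## III. Analytical Results

In this section, we treat each metric and then relate the two. All upper bounds hold with $\beta=0$ on every sample path. They therefore also hold for expected costs under any joint law of the arrivals.

### A. Age of Actuation (AoA)

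For the AoA, declining to act brings no worst-case benefit.

**Theorem 1.** For every $K\ge1$, $R_A(\pi_{\mathrm g})=K+1$, and every deterministic online policy has $R_A\ge K+1$.

*Proof.* See Appendix A. ∎

### B. Age of Actuated Information (AoAI)

Let $\Gamma_K$ be the unique root in $[3,\infty)$ of

$$\Gamma^2(\Gamma-3)=(K-1)^2(\Gamma+1).\tag{2}$$

**Theorem 2.** For every $K\ge1$, $R_{AI}(\pi_{\mathrm g})=\Gamma_K$. In particular, the ratio is $3$ for $K=1$.

*Proof.* See Appendix B. ∎

To improve on the greedy policy, let $c=c_K$ be the unique solution in $(n,n+1)$ of

$$c\sqrt{\eta/\gamma}+\sqrt{(c-1)\eta}=1,\qquad\text{where }\ \eta=\frac cn-1,\quad\gamma=\frac cK-1,\tag{3}$$

and let $\theta=\theta_K=\sqrt{\eta/\gamma}$. For the unit battery,

$$c_1=\frac{3+\sqrt2}{2},\qquad\theta_1=1-\frac1{\sqrt2}.$$

The *freshness test* $\pi_{\mathrm f}$ actuates in slot $t$ if and only if an actuation is feasible and

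$$I(t)-1\le\theta\cdot AI(t-1).\tag{4}$$

A fresh packet always passes. Since $\theta<1$, a packet that fails once fails in every later slot. The policy is therefore arrival-driven.

**Theorem 3.** For every $K\ge1$, the freshness test is $c_K$-competitive for the AoAI, and $c_K\le n+1/n^2$. Its AoA ratio is $K+2$.

*Proof.* See Appendix C. ∎

**Theorem 4.** Let $\pi$ be a deterministic online policy.

1. If $K\in\{1,2\}$, then $R_{AI}(\pi)\ge c_K$.
2. If $\pi$ is arrival-driven, then $R_{AI}(\pi)\ge c_K$ for every $K$.
3. For every $K$, $R_{AI}(\pi)\ge\underline c_K\ge c_K-2/n^4$, where $\underline c_K$ is the root above $n$ of $(x-n)(x-1)(x+1)^2=n$.

*Proof.* See Appendix D. ∎

Thus $R_{AI}(\pi_{\mathrm f})=c_K$ for every $K$, and this is the optimal deterministic ratio for $K\le2$.

### C. The relation between the AoA and AoAI guarantees

The freshness test improves the AoAI ratio of the greedy policy and worsens its AoA ratio. Some such loss is unavoidable. Let $r_K$ be the root above $n$ of $(r-n)(r-1)=1/n$.

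**Theorem 5.** Let $\pi$ be a deterministic online policy.

1. For every $K$, if $R_A(\pi)=K+1$, then $R_{AI}(\pi)\ge r_K>c_K$.
2. For $K=1$, if $R_A(\pi)<3$, then $R_{AI}(\pi)\ge r_1=(3+\sqrt3)/2$.

*Proof.* See Appendix E. ∎

For $K=1$, the trade-off therefore has a jump. The AoAI ratio $2.207$ is attained with AoA ratio $3$, while any smaller AoA ratio forces an AoAI ratio of at least $2.366$.

**Remark 1.** Theorems 1 and 2 bound the effect observed in [3], that more arrivals can hurt. A schedule stays feasible when arrivals are added, and its ages do not increase. Hence added arrivals multiply the greedy cost by at most $K+1$ for the AoA and $\Gamma_K$ for the AoAI. Appendix B shows that the factor $\Gamma_K$ is approached by long-run averages on periodic inputs, with only data packets added.

**Remark 2.** A policy that actuates packets only in their reception slots has $R_{AI}\ge K+2$. To see this, follow the prefix of Lemma 1 (Appendix A) with data in every slot before $nN$ and one energy packet in slot $nN$, and take $T=(n+1)N$. The policy cannot act after the prefix, while an offline schedule acts in slots $N,2N,\dots,nN$. The cost ratio tends to $n+1$ as $N\to\infty$.

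## IV. Numerical Results

In this section, we evaluate the constants and give an example. Table I lists the AoAI ratios obtained from the defining equations. The gain of the test over the greedy policy is largest for the unit battery.

**Table I.** The threshold and the AoAI competitive ratios.

| $K$ | $\theta_K$ | Lower bound (Theorem 4) | Freshness test $c_K$ | Lower bound if AoA-optimal, $r_K$ | Greedy $\Gamma_K$ |
|---|---|---|---|---|---|
| 1 | 0.293 | 2.207 | 2.207 | 2.366 | 3 |
| 2 | 0.240 | 3.095 | 3.095 | 3.155 | 3.383 |
| 3 | 0.196 | 4.051 | 4.054 | 4.081 | 4.184 |
| 4 | 0.165 | 5.034 | 5.035 | 5.049 | 5.107 |

For the example, let $K=1$ and $P\ge3$. Energy arrives in slots $jP-1$ and data in slots $jP$, for $j\ge1$. The greedy policy actuates every packet on reception, so its average AoA and AoAI are both $(P+1)/2$.

Now add one data packet in slot $1$. It takes the first energy packet, and every later data packet waits $P-1$ slots. The average AoA is unchanged, but the average AoAI becomes $(3P-1)/2$. For large $P$, a single extra packet thus nearly triples the long-run average AoAI. The freshness test rejects that packet and keeps both averages at $(P+1)/2$.

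## V. Conclusion

We studied when a data-caching EH actuator should act under arbitrary arrivals. Among deterministic online policies, the greedy policy is optimal for the AoA. A test on the ratio of AoI to AoAI is optimal for the AoAI when $K\le2$, and nearly optimal otherwise. No such policy is optimal for both metrics.

We have not determined the exact optimal AoAI ratio for $K\ge3$ beyond arrival-driven policies, or the best AoAI ratio of an AoA-optimal policy. Randomized policies also remain open.

## Appendix A: Proof of Theorem 1: The AoA Ratio

We first fix notation for all the appendices. Define the *area*

$$Q_M[s,t)=\sum_{j=s}^{t-1}\bigl(2M(j)-1\bigr),$$

so that $2J_M=Q_M[0,T)+T$. If $M(j)=j-h+1$ throughout $[s,t)$, then

$$Q_M[s,t)=(t-h)^2-(s-h)^2.\tag{5}$$

A star marks the quantities of a feasible *comparison schedule* on the same input. For $\rho\ge1$, the bound $Q_M[0,T)\le\rho Q_M^*[0,T)$ implies $J_M\le\rho J_M^*$.

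If the comparison schedule actuates at most $k$ times strictly between $s$ and $t$, then (5) and the Cauchy–Schwarz inequality give

$$Q_{AI}^*[s,t)\ge Q_A^*[s,t)\ge\frac{(t-s)^2}{k+1}.\tag{6}$$

The actuation slots of a policy divide $[0,T)$ into *cycles* $[s,t)$. Here $s$ is an actuation slot, and $t$ is the next one or $T$. "Inside" a cycle means strictly between $s$ and $t$.

**Upper bound.** A greedy cycle has $Q_A[s,t)=(t-s)^2$. Data and energy cannot both arrive inside it, since the policy would then act before $t$. If no energy arrives inside, the comparison schedule acts at most $K$ times there. If no data arrives inside, it acts at most once. Hence (6) gives $Q_A[s,t)\le nQ_A^*[s,t)$, and we sum over the cycles.

**Lower bound.** The following lemma makes any energy reserve of a policy unusable.

**Lemma 1.** For every policy $\pi$, there is an input prefix of some length $T_0$ with two properties. A schedule that stays idle has a full battery at $T_0$. On every continuation and for every $t$, $\pi$ actuates in $(T_0,t]$ at most as often as energy arrives in $(T_0,t]$.

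*Proof.* Among all finite inputs with at least $K$ energy arrivals, choose one that minimizes the final battery level of $\pi$. The first property is immediate. Every extension belongs to the same set of inputs, so $B(t)\ge B(T_0)$. Now apply (1). ∎

For a large integer $N$, define the input $\mathcal I_N$ as follows. After the prefix, data arrives in every slot through $KN+1$, energy arrives in slot $nN$, and nothing else arrives. Let $s_N$ be the first actuation slot of $\pi$ after $T_0$, possibly infinite. By Lemma 1, $s_N\ge nN$.

Fix $x\in[0,1]$ and let $T=\lfloor(n+x)N\rfloor$. The schedule that acts in slots $N,2N,\dots,nN$ is feasible and has $Q_A^*[0,T)=(n+x^2)N^2+O(N)$. If $s_N\ge T$, then $Q_A[0,T)=(n+x)^2N^2+O(N)$. Therefore

$$s_N\ge\lfloor(n+x)N\rfloor\ \text{ for infinitely many }N\quad\Longrightarrow\quad R_A(\pi)\ge\frac{(n+x)^2}{n+x^2}.\tag{7}$$

Taking $x=0$ completes the proof.

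## Appendix B: Proof of Theorem 2: The AoAI Ratio of the Greedy Policy

From here on, $Q$ without a subscript means $Q_{AI}$.

**Lemma 2.** Suppose that no energy arrives strictly between $s$ and $t$. Put $\delta=s-u(s)$, $L=t-u(s)$, and $b=B^*(s)$. Then there are an integer $0\le k\le b$ and positive numbers $\ell_0,\dots,\ell_k$ with sum $L$ such that

$$B^*(t)\le b-k+1,\qquad\ell_k\ge t-u(t),\qquad Q^*[s,t)\ge\sum_{i=0}^k\ell_i^2-\delta^2.$$

Moreover, whenever $0<p\le\rho$,

$$\rho\,Q^*[s,t)+p\,\delta^2\ge p\,\ell_0^2+\rho\sum_{i=1}^k\ell_i^2.\tag{8}$$

*Proof.* Let $h_1<\dots<h_k$ be the reception slots of the packets that are received after $s$ and actuated before $t$ by the comparison schedule. Put $h_0=u(s)$, $h_{k+1}=t$, and $\ell_i=h_{i+1}-h_i$. The bounds on $k$ and $B^*(t)$ follow from (1), and the bound on $\ell_k$ follows from $h_k\le u(t)$.

In a slot $j\ge s$ with $h_i\le j<h_{i+1}$, we have $AI^*(j)\ge j-h_i+1$. Thus (5) gives the area bound. Since $\ell_0\ge\delta$, (8) follows. ∎

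**The potential.** For a cycle $[s,t)$ of a policy, put

$$\delta=s-u(s),\quad L=t-u(s),\quad\delta'=t-u(t),\quad b=B^*(s),\quad b'=B^*(t).$$

For the last cycle, we instead set $\delta'=0$ and regard slot $T$ as idle. The area of the cycle is $L^2-\delta^2$. Also $\delta+\delta'\le L$, since a packet actuated in slot $t$ was received after $s$.

Suppose that numbers $p_0,\dots,p_K$ satisfy, for every cycle and every comparison schedule,

$$L^2+(p_{b'}-1)\,\delta'^2\le\rho\,Q^*[s,t)+p_b\,\delta^2.\tag{9}$$

Subtract $\delta^2$ and sum over the cycles. The potential $(p_b-1)\delta^2$ telescopes and vanishes at both ends, so $Q[0,T)\le\rho Q^*[0,T)$.

**Upper bound.** Let $\rho=\Gamma=\Gamma_K$, and define

$$y_b=\frac12+\frac{n-2b}{2\Gamma},\qquad p_b=\frac1{y_b}\quad(1\le b\le K),\qquad p_0=p_1.$$

Equation (2) is equivalent to $(\Gamma+1)\bigl(\Gamma^2-(K-1)^2\bigr)=4\Gamma^2$. Since $|y_b-\frac12|\le(K-1)/(2\Gamma)$, we get $y_b(1-y_b)\ge1/(\Gamma+1)$. Hence $0<y_b<1$ and

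$$\Gamma+1-p_b\ge\frac1{1-y_b}.\tag{10}$$

In particular, $1<p_b<\Gamma$. Also, $p_b$ is nondecreasing in $b$.

If energy arrives inside a greedy cycle, then no data does. In that case $\delta'=0$ and $Q^*[s,t)\ge L^2-\delta^2$, which gives (9). Otherwise, we apply Lemma 2.

If $k=0$, the right side of (9) minus its left side is at least

$$(\Gamma-1)L^2-(\Gamma-p_b)\delta^2-(p_{b'}-1)\delta'^2\ge(\Gamma-1)(L^2-\delta^2-\delta'^2)\ge0.$$

If $k\ge1$, let $j=b-k+1\in\{1,\dots,K\}$. Then $p_{b'}\le p_j$ and $\delta'\le\ell_k$. By (8), (10), and the Cauchy–Schwarz inequality,

$$\begin{aligned}\Gamma Q^*[s,t)+p_b\delta^2-(p_{b'}-1)\delta'^2&\ge\frac{\ell_0^2}{y_b}+\Gamma\sum_{i=1}^{k-1}\ell_i^2+\frac{\ell_k^2}{1-y_j}\\&\ge\frac{L^2}{y_b+(k-1)/\Gamma+1-y_j}=L^2.\end{aligned}$$

This proves (9).

**Lower bound.** Let $\tau=(\Gamma+K-1)/(\Gamma-K+1)\ge1$ and $z=(1+\tau)/\Gamma$. Direct substitution, using (2), gives

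$$\tau+\tau^{-1}=\Gamma-1,\qquad2+(K-1)z=1+\tau=\Gamma z.\tag{11}$$

Fix $m\ge1$ and consider the weights

$$(w_i)=\bigl(\tau^{-m},\dots,\tau^{-1},1,\underbrace{z,\dots,z}_{K-1},1,\tau^{-1},\dots,\tau^{-m}\bigr).$$

The input repeats one block. The block starts with $K+1$ slots of energy only, followed by $K$ slots of data only, whose packets we call *extra*. Then come frames of $\lfloor Nw_i\rfloor$ slots. Each frame has a data packet in its first slot. Each frame except the $K-1$ central ones has an energy packet in its last slot.

Without the extra packets, the greedy policy begins each of the first $m+2$ frames with a full battery. The full battery serves frames $m+2,\dots,m+K+1$, and each later frame uses the energy of its predecessor. Every packet is therefore actuated on reception, and the area per block is $N^2\sum_iw_i^2+O(N)$. This schedule remains feasible when the extra packets are present.

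With the extra packets, the greedy policy enters the frames with an empty battery. It then acts exactly in the energy slots, each time on the packet of the current frame. Call two distinct frames *linked* if they are adjacent or both lie among the $K+1$ middle frames. In each frame, apart from its last slot, the AoAI exceeds the AoI by the total length of the earlier frames linked to it, up to $O(1)$. The area per block is thus

$$N^2\sum_iw_i\Bigl(w_i+\sum_{j\text{ linked to }i}w_j\Bigr)+O(N).$$

By (11), the parenthesis equals $\Gamma w_i$, except in the first and last frames, where it is smaller by $\tau^{-m-1}$. As $N\to\infty$, the ratio of the two long-run averages tends to

$$\Gamma-\frac{2\tau^{-2m-1}}{\sum_iw_i^2}\ge\Gamma-\frac1{m+1}.$$

Letting $m\to\infty$ completes the proof.

## Appendix C: Proof of Theorem 3: The Ratios of the Freshness Test

**The constants.** Since $\eta/\gamma=K(c-n)/(n(c-K))$, the left side of (3) is strictly increasing in $c\ge n$. It equals $0$ at $n$ and exceeds $1$ at $n+1$, so $c$ is well defined.

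Put $\varepsilon=c-n$ and $\nu=\sqrt{\gamma(c-1)}=\sqrt{(1+\varepsilon)(1+\varepsilon/K)}$. Then

$$\eta=\gamma\theta^2,\qquad1-c\theta=\sqrt{(c-1)\eta}=\theta\nu,\qquad\theta=\frac1{c+\nu},\qquad1+\frac\varepsilon K\le\nu\le1+\varepsilon.\tag{12}$$

For $K=1$, we have $\nu=\gamma=c-1$, and (12) reduces to $4c^2-12c+7=0$. This gives the stated $c_1$ and $\theta_1$, and $\varepsilon<1/4$. For $K\ge2$, we have $\varepsilon=n\gamma\theta^2\le n(1+\varepsilon)/(K(n+1)^2)$. Therefore

$$\varepsilon\le\frac{n}{n^3+K^2-2}\le\frac1{n^2}.$$

**The AoAI ratio.** We prove (9) with $\rho=c$ and $p_b=c/(n-b)\in(1,c]$. Under the hypothesis of Lemma 2, (8) and the Cauchy–Schwarz inequality give

$$c\,Q^*[s,t)+p_b\delta^2\ge\frac{cL^2}{n-b+k}\ge\frac{cL^2}{n}.\tag{13}$$

*Case 1: no energy arrives inside the cycle.* Let $j=\max\{1,\,n-b+k-1\}\in\{1,\dots,K\}$. By (13), the right side of (9) is at least $cL^2/(j+1)$.

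Since $b'\le\min\{K,b-k+1\}$, we have $p_{b'}\le c/j$. The test (4) gives $\delta'\le\theta L$. The left side of (9) is therefore at most $L^2\bigl(1+(c/j-1)\theta^2\bigr)$, and it suffices to show that

$$\theta^2\le\frac{c/(j+1)-1}{c/j-1}=1-\frac{c}{(j+1)(c-j)}.$$

Equality holds at $j=K$ by the definition of $\theta$. The other values of $j$ follow from $c<K+2$ and

$$(j+1)(c-j)-(K+1)(c-K)=(K-j)(K+j+1-c)\ge0.$$

*Case 2: energy arrives inside the cycle.* Let $e$ be the first such slot, and put $L_e=e-u(s)$ and $w=t-e$. The policy has energy throughout $[e,t)$ and does not act, so no data arrives in $[e,t)$.

In slot $e$, either the cached packet fails the test, or the cache is empty and $u(e)=u(s)$. In both cases $e-u(e)>\theta L_e$. A failed packet keeps failing, so $\delta'=0$. Since $AI^*\ge I$, (5) gives

$$Q^*[e,t)\ge2\theta L_ew+w^2.$$

Apply (13) to $[s,e)$. By (12), the right side of (9) minus its left side is at least

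$$\frac cnL_e^2+c(2\theta L_ew+w^2)-(L_e+w)^2=\bigl(\sqrt\eta\,L_e-\sqrt{c-1}\,w\bigr)^2\ge0.$$

This proves (9).

**The AoA ratio.** In Case 1, the comparison schedule acts at most $K$ times inside the cycle. In Case 2, it acts at most $K$ times in $(s,e)$ and at most once in $[e,t)$. Hence (6) gives $R_A(\pi_{\mathrm f})\le K+2$.

On the input $\mathcal I_N$, the cached packet has waited $N-1$ slots when the energy arrives. Since $\theta<1/n$, it fails the test for large $N$, and $s_N=\infty$. Now (7) with $x=1$ gives $R_A(\pi_{\mathrm f})\ge K+2$.

## Appendix D: Proof of Theorem 4: The Lower Bounds for the AoAI

Every input below begins with the prefix of Lemma 1, has no energy in $(T_0,N)$, and has a horizon with $N\le T=O(N)$. For a target ratio $\rho$, write

$$D(t)=Q[0,t)-\rho\,Q^*[0,t).$$

If $\pi$ is $\rho'$-competitive with $\rho'<\rho$, then (6) gives $D(T)\le-(\rho-\rho')N^2/n+O(N)$. To prove $R_{AI}(\pi)\ge\rho$, it therefore suffices to obtain, for each $\kappa>0$ and all large $N$,

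$$D(T)\ge-\kappa N^2.\tag{14}$$

The number of rounds below is bounded independently of $N$. Rounding to slots thus changes lengths by $O(1)$ and areas by $O(N)$. We omit these terms, which do not affect (14).

**Parameters.** For parts 1 and 2, take $(\rho,\theta)=(c_K,\theta_K)$. For part 3, take $\rho=\underline c_K$ and $\theta=1/(\rho+1)$. In both cases put

$$\eta=\frac\rho n-1,\qquad\gamma=\frac{\eta}{\theta^2},\qquad v=\frac{1-\rho\theta}{\rho-1}.$$

Then $\theta<1/\rho<1/n$ and $(1-\rho\theta)^2=(\rho-1)\eta$. We have $\gamma=\rho/K-1$ in parts 1 and 2, and $\gamma=1/(\rho-1)$ in part 3.

**Rounds.** A round has a start slot $s$, an energy slot $e$, and a scale $L$. Data arrives in every slot of $(s,\,e-\theta L]$, and one energy packet arrives in slot $e$. Nothing else arrives until one of two outcomes occurs.

- The policy *waits*: it does not actuate before slot $e+vL$. We stop with $T=e+vL$.
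- The policy *acts* in slot $s'=e+x$, where $0\le x<vL$. Its packet has then waited $\delta'=\theta L+x$ slots.

The first round has $s=T_0$ and $e=L=N$. If another round follows an action, it has start slot $s'$, energy slot $s'+\delta'/K$, and scale $L'=n\delta'/K$. All scales are of order $N$. Each completed round has one energy arrival and one actuation, so by Lemma 1 the policy cannot actuate in a round before its energy slot. Hence it reaches that slot with AoAI $L$.

**The comparison schedule.** This schedule is chosen after the input is complete, and it stays idle during the prefix. Let $\sigma=e$ if the policy waits in the first round, and $\sigma=s'$ if it acts. The schedule actuates in slots $j\sigma/n$ for $j=1,\dots,K$. For large $N$, these are data slots before the last data slot of the round, because

$$\frac{e-\theta L}{\sigma}\ge\frac{1-\theta}{1+v}=1-\frac1\rho>\frac Kn.$$

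In each later round, it actuates the fresh packet of slot $s+1$, using the energy of the previous round. If the policy waits in a round, the schedule also actuates the last packet of that round in slot $e$.

**Two ways to finish.** Suppose that $D(e)\ge-\eta L^2$ and the policy waits. Then

$$D(T)\ge L^2\bigl[-\eta+2(1-\rho\theta)v-(\rho-1)v^2\bigr]=0.\tag{15}$$

After an action, we may use a *closing move* in place of a new round. We send one data packet in slot $s'+1$, which only the comparison schedule can actuate, and stop at $T=s'+w$ with $w=\delta'/(\rho-1)$. This gives

$$D(T)=D(s')+2\delta'w-(\rho-1)w^2=D(s')+\frac{\delta'^2}{\rho-1}.\tag{16}$$

**The first round.** We have $D(\sigma)=\sigma^2-\rho\sigma^2/n=-\eta\sigma^2$. If the policy waits, (15) applies. If it acts, then $\delta'\ge\theta(L+x)=\theta\sigma$, and so

$$D(s')\ge-\gamma\,\delta'^2.\tag{17}$$

In part 3, the closing move now gives $D(T)\ge0$. Hence $R_{AI}(\pi)\ge\underline c_K$.

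**Later rounds, for parts 1 and 2.** Here $\rho=c$. Suppose that a round starts with $D(s)\ge-\gamma\delta^2$, where $\delta=KL/n$ is the waiting time of the packet just actuated. Since $e-s=L/n$ and $1+\gamma=c/K$,

$$D(e)\ge-\gamma\delta^2+L^2-\delta^2-\frac{cL^2}{n^2}=-\eta L^2.$$

If the policy waits, (15) applies. If it acts, then $D(s')\ge-\eta L^2-2\eta Lx-(c-1)x^2$. Using $\eta=\gamma\theta^2$, we obtain

$$D(s')+\gamma\delta'^2\ge x\Bigl[2\gamma\theta(1-\theta)L-\frac{c(K-1)}{K}\,x\Bigr].\tag{18}$$

We show in each case that either we can finish with $D(T)\ge0$, or (17) holds again and $L'\le qL$ for a fixed $q<1$.

*Arrival-driven policies.* Here $x=0$, so (17) holds and $L'/L=n\theta/K<1$.

*The case $K=2$.* By (12), $x<vL=\theta\nu L/(c-1)$ and $\gamma=\nu^2/(c-1)$. The bracket in (18) is thus nonnegative if $4\nu(1-\theta)\ge c$. This holds because $\theta<1/4$, $\nu\ge1+\varepsilon/2$, and $c=3+\varepsilon$. Moreover,

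$$\frac{L'}L\le\frac32(\theta+v)=\frac{3(1-\theta)}{2(c-1)}<\frac34.$$

*The case $K=1$.* Here $v=\theta<0.3$, $\gamma=c-1$, and $2\gamma\theta(1-\theta)=1/2$. The right side of (18) is $Lx/2$, so (17) holds. Put $\xi=x/L$. If $\xi<0.2$, then $L'/L\le2(\theta+0.2)<1$. If $\xi\ge0.2$, we use the closing move. Since $\gamma-1/\gamma=(5-3\sqrt2)/2<0.4$, it gives

$$\frac{D(T)}{L^2}\ge\frac\xi2-0.4\,(0.3+\xi)^2=0.4\,(\xi-0.2)(0.45-\xi)\ge0.$$

The second round has scale at most $2N$. If the construction has not finished after $m$ later rounds, we stop at $T=s'$. Then $\delta'\le2q^mN$, and (17) gives $D(T)\ge-4\gamma q^{2m}N^2$. Choosing $m$ large proves (14), and hence parts 1 and 2.

**The gap in part 3.** Let $f(x)=(x-n)(x-1)(x+1)^2$, which is increasing for $x\ge n$. With the constants of Appendix C, (12) gives

$$(c-n)(c-1)=\frac{n\nu^2}{(c+\nu)^2}.\tag{19}$$

Since $\nu>1$, it follows that $n<f(c)\le n\nu^2$. Thus $\underline c_K<c$ and

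$$\frac{\varepsilon}{\underline c_K-n}\le\frac{f(c)}{f(\underline c_K)}\le(1+\varepsilon)^2.$$

Therefore $c-\underline c_K\le\varepsilon\bigl(1-(1+\varepsilon)^{-2}\bigr)\le2\varepsilon^2\le2/n^4$.

## Appendix E: Proof of Theorem 5: The Conflict Between the Two Metrics

Run $\pi$ on the input $\mathcal I_N$ of Appendix A, and put $d=s_N/N-K\ge1$. The bound in (7) exceeds $n$ for every $x\in(0,1]$, and it equals $n+1$ at $x=1$. Hence $d\to1$ under the hypothesis of part 1. Under the hypothesis of part 2, $d\le2$ for all large $N$.

Take $\rho=r_K$ and append the closing move of Appendix D after slot $s_N$. The policy is online, so its decisions through $s_N$ do not change. The comparison schedule acts in slots $N,\dots,KN$ and $s_N+1$. The packet that $\pi$ actuates in slot $s_N$ has waited $dN-1$ slots. By (5) and (16),

$$D(T)=F(d)N^2+O(N),\qquad F(d)=(K+d)^2-\rho(K+d^2)+\frac{d^2}{\rho-1}.$$

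The definition of $r_K$ says that $F(1)=0$. Thus $d\to1$ gives (14), and $R_{AI}(\pi)\ge r_K$ in part 1.

For $K=1$, $F$ is a concave quadratic with roots $1$ and $1+2/\sqrt3>2$. Thus $F\ge0$ on $[1,2]$, which gives (14) in part 2.

Finally, $K\nu\le K(1+\varepsilon)<n<c$, so $\nu/(c+\nu)<1/n$. By (19), $(c-n)(c-1)<1/n$, and hence $c_K<r_K$.
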